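# Higher criticism: thresholds and sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the null distributions of the higher criticism statistic, the Berk–Jones statistic and the modified Berk–Jones statistic of Li and Siegmund [*Ann. Statist.* **43** (2015) 1323–1350] increase stochastically with the number of hypotheses. The inequality holds at every significance level. It applies to all sample sizes when every ordered $p$-value is used, and to even sample sizes when only the smaller half is used. It establishes a condition, previously checked numerically, that underlies lower confidence bounds for the proportion of false null hypotheses. When every ordered $p$-value is used, the three tests also keep their levels under arbitrary weighting of the $p$-values.

## 1. Introduction

Donoho and Jin (2004) use higher criticism to test whether $n$ independent $p$-values are all uniform, against the alternative that too many are small. Li and Siegmund (2015) compare it with two statistics derived from Berk and Jones (1979). The three have a common form. For $0<t<x\le1$ let
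$$
D_{\rm HC}(x,t)=\frac{(x-t)^2}{2t(1-t)},\qquad
D_{\rm BJ}(x,t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t},
$$
$$
D_{\rm MBJ}(x,t)=x\log\frac xt-x+t,
$$
and put $D(x,t)=0$ for $t\ge x$. The statistics are
$$
T_n=\max_{1\le k\le k_1}\{2nD(k/n,p_{(k)})\}^{1/2}, \tag{1}
$$
where $p_{(k)}$ is the $k$th smallest $p$-value. The choice $k_1=n/2$ is customary for detecting sparse mixtures, and $k_1=n$ is used for confidence bounds.

Published thresholds rise slowly with $n$. At level 0.01, Li and Siegmund's approximation gives Berk–Jones thresholds of 3.45, 3.50, 3.57 and 3.63 for $n=400$, 1000, 5000 and 30,000. At level 0.05, the exact calculations of Zhang, Jin and Wu (2017) give higher criticism thresholds of 4.648, 4.714 and 4.723 for $n=10$, 50 and 100. Must the thresholds always rise? Equivalently, is a threshold computed for $n$ hypotheses valid for every smaller number?

The question arises whenever the number of true null hypotheses is unknown. The confidence bounds of Meinshausen and Rice (2006) assume a monotonicity condition on the thresholds. For their modified Berk–Jones version, Li and Siegmund assume precisely that the threshold increases with $n$, and they report a numerical check.

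Existing results do not answer the question. Limit theorems give growth at the rate $(2\log\log n)^{1/2}$ [Jaeschke (1979); Wellner and Koltchinskii (2003)], but cannot compare $n$ with $n+1$. Exact algorithms [Noé (1972); Moscovich (2020)] treat one sample size and one threshold at a time. The obvious coupling fails, because adding a large $p$-value to the sample can lower (1).

Our aims are (i) to prove the monotonicity for all three statistics, (ii) to show that their thresholds also remain valid for weighted $p$-values and (iii) to derive the consequences for confidence bounds.

Section 2 states the main inequality and outlines the argument. Section 3 concerns weights, Section 4 gives applications and Section 5 lists the cases left open. All three theorems are proved in the Appendix.

## 2. Inequalities

### 2.1. Dependence on the sample size

Let $\mathbb P_0$ denote probability for independent uniform $p$-values.

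**Theorem 2.1.** *For each of the three statistics and every $b>0$,*
$$
\mathbb P_0\{T_m\ge b\}\le \mathbb P_0\{T_n\ge b\} \tag{2}
$$
*in both of the following cases:*

(i) *$k_1$ is the sample size, and $1\le m\le n$;*

(ii) *$k_1$ is half the sample size rounded down, $2\le m\le n$, and $n$ is even.*

A *boundary* for $n$ points is a sequence $0<c_1\le\dots\le c_n<1$. Its crossing probability is
$$
P(c)=\mathbb P_0\{p_{(k)}\le c_k\text{ for some }k\}.
$$
Let $c_{n,k}\in(0,k/n)$ solve $2nD(k/n,c)=b^2$. The event $T_n\ge b$ is the crossing of the boundary $c_k=c_{n,k\wedge k_1}$.

*Remark.* The parity condition in (ii) cannot be dropped. By Claim A.4, $nc_{n,1}$ is nonincreasing in $n$. Hence the probability $1-(1-c_{n,1})^n$ that the first term of (1) reaches $b$ strictly *decreases* with $n$. For $m=2$ and $n=3$ this is the only term, so (2) is reversed for all three statistics.

The method also gives a criterion for general boundaries. For a boundary $d$, put $\Lambda_j(z)=(1+z/d_j)^j$. Call $d$ *regular at $k$* if there is a $z_k>0$ with
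$$
\Lambda_1(z_k)\le\dots\le\Lambda_k(z_k)=\Lambda_{k+1}(z_k). \tag{3}
$$
This is a form of convexity in which the curves $(1+z/t)^k=\text{constant}$ replace straight lines.

**Theorem 2.2.** *Let $c$ and $d$ be boundaries for $n$ and $n+1$ points, and put $u_k=(k+1)c_k/(n+1)$. Suppose that for each $k\le n$, the boundary $d$ is regular at $k$,*
$$
\frac{n+1}{n}\,d_k\le c_k\le d_{k+1}, \tag{4}
$$
*and*
$$
\frac{k}{nc_k}\ \ge\ (1-u_k)\frac{k}{(n+1)d_k}+u_k\frac{k+1}{(n+1)d_{k+1}}. \tag{5}
$$
*Then $P(c)\le P(d)$.*

Higher criticism and the modified Berk–Jones statistic satisfy (5). For the Berk–Jones statistic we use the weaker condition in Proposition A.1.

### 2.2. Outline of the argument

Write $N=n+1$ and $\lambda=N/n$. Given a boundary $d$ for $N$ points, put $y_0=1$ and
$$
y_k(t)=kt^{-k}\int_{d_k}^t s^{k-1}y_{k-1}(s)\,ds,\qquad t>0. \tag{6}
$$
For $t\ge d_k$, conditioning on the largest point shows that $y_k(t)$ is the probability that $k$ uniform points on $[0,t]$ do not cross $d$. In particular, $y_N(1)=1-P(d)$. We also use (6) for $t<d_k$, where $y_k(t)$ can be negative.

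The key step is the transformation
$$
(Sy)_k(t)=(1-t)\,y_k(t/\lambda)-\frac{(n-k)t}{k+1}\,y_{k+1}(t/\lambda)+\frac{Nt}{k+1}\,y_{k+1}(t),\qquad 0\le k\le n. \tag{7}
$$
Evaluated along the counting process of $n$ uniform points, $Sy$ is a reverse martingale whose initial value is $1-P(d)$. Hence $P(c)\le P(d)$ whenever $Sy\le0$ on the boundary $c$. This turns the comparison of two sample sizes into one sign condition for each $k$.

The functions $y_k$ have no useful closed form. However, regularity allows us to check the $k$th sign condition on the explicit martingale $(1+z_k/t)^k$ instead. What remains is an algebraic inequality among $c_k$, $d_k$ and $d_{k+1}$.

### 2.3. Other inequalities

For one order statistic, comparisons across sample sizes follow from the binomial inequalities of Hoeffding (1956) and Anderson and Samuels (1967). For the linear boundary $c_k=\alpha k/n$, the crossing probability is $\alpha$ for every $n$ [Daniels (1945)].

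The functions $t^ky_k(t)/k!$ are Abel–Gontcharoff polynomials, whose connection with order statistics is described by Denuit, Lefèvre and Picard (2003). Reeve (2024) uses the martingale $(1+z/t)^k$, and its relation to $D_{\rm BJ}$, to prove the Dvoretzky–Kiefer–Wolfowitz–Massart inequality.

The closest work in technique is that of Li, Zhen and Deng (2027). When $c_k/k$ is nonincreasing, they show that noncrossing probabilities are convex in the number of points. They use this to compare dependent and independent samples of the same size. Our boundaries satisfy the opposite ratio condition, and Claim A.8 is a counterpart of their convexity lemma.

## 3. Weights

Prior information is often introduced by replacing $p_i$ with $p_i/w_i$, for fixed weights with average one. This preserves the level of the Simes test [Hochberg and Liberman (1994)] and the false discovery rate control of the Benjamini–Hochberg procedure [Genovese, Roeder and Wasserman (2006)]. Both have linear boundaries. The next result treats curved ones.

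**Theorem 3.1.** *Let $c$ be a boundary with $c_k/k$ nondecreasing, and let $w_i>0$ satisfy $\sum w_i=n$. Under $\mathbb P_0$, the ordered values of $p_i/w_i$ cross $c$ with probability at most $P(c)$. In particular, each of the three statistics with $k_1=n$ can be applied to weighted $p$-values without changing its threshold.*

For $n=2$ and weights near one, the crossing probability is $2c_1+w_1w_2c_2(c_2-2c_1)$. The ratio condition is therefore necessary in that case.

The theorem also uses more than the fact that weighted $p$-values are valid on average. With only that property and independence, even the Simes test can have level $\alpha+\alpha^2/4$ [Barber and Samworth (2025)].

## 4. Applications

### 4.1. Example: Bounding the fraction of false null hypotheses

Take $k_1=n$, and choose $b>0$ with $\mathbb P_0\{T_n\ge b\}\le\alpha$. Let $F_n$ be the empirical distribution function of the $p$-values. Define
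$$
\hat\pi=\sup\Big\{\pi\in[0,1):\ \sup_{0<t<1}\,2n(1-\pi)\,D\Big(\frac{F_n(t)-\pi}{1-\pi},\,t\Big)>b^2\Big\}, \tag{8}
$$
with $\sup\emptyset=0$. For $D=D_{\rm MBJ}$ this is the bound in Section 4.1 of Li and Siegmund (2015), where $b^2=2n\gamma_{n,\alpha}$. Their condition (a) requires $n\gamma_{n,\alpha}$ to be monotone in $n$. Theorem 2.1(i) proves this for the exact quantiles. It also shows that calibration at the single sample size $n$ is enough.

**Corollary 4.1.** *Suppose the $m$ true null hypotheses have independent uniform $p$-values, the other $p$-values being arbitrary. For each of the three statistics, $\mathbb P\{\hat\pi\le 1-m/n\}\ge1-\alpha$.*

*Proof.* We may assume $m\ge1$. The inner supremum in (8) is nonincreasing in $\pi$. At $\pi=1-m/n$, the first argument of $D$ is at most the empirical distribution function of the null $p$-values. So $\hat\pi>1-m/n$ implies that $T_m$, computed from those $p$-values, exceeds $b$. Now apply (2). ∎

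### 4.2. Sets of unequal size

In a scan over genes, or over intervals of aligned sequences with missing observations, the number of available $p$-values varies from one test to the next. By Theorem 2.1, the threshold for the largest number is valid for every test. In case (ii) that number should be rounded up to an even integer. For the same reason, a table of exact thresholds can safely be read at the next larger entry.

## 5. Discussion

We have shown that the thresholds of the three statistics are monotone in the sample size, although the contribution of the smallest $p$-value moves in the opposite direction. The proof involves no asymptotic approximation, so it applies equally at the very small levels used in scans.

Some variants are not covered. Condition (3) fails if the first few order statistics are omitted. We therefore have no result for a lower limit $k_0>1$ in (1), or for modified higher criticism, which ignores $p$-values below $1/n$. Two-sided statistics, other truncation fractions and weighted tests with $k_1=n/2$ for large $n$ are also left open.

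## Appendix: Proofs

Throughout, $N=n+1$, $\lambda=N/n$, $\gamma=b^2/2$ and $B_n(k,t)=\binom nk t^k(1-t)^{n-k}$. Given $t$, we write $\tau=t/\lambda$.

Call a sequence $h=(h_0,\dots,h_n)$ of functions on $(0,\infty)$ *harmonic* if $h_0$ is constant and
$$
(t^kh_k)'=kt^{k-1}h_{k-1},\qquad k\ge1. \tag{A.1}
$$
Harmonic sequences form a space of dimension $n+1$, with basis $\phi^{(j)}_k(t)=\binom kj t^{-j}$, $0\le j\le n$. The constants, the sequence (6) and $M_k(t)=(1+z/t)^k$ are harmonic. Checking on the basis gives
$$
h_n(1)=\sum_{k=0}^n B_n(k,t)h_k(t). \tag{A.2}
$$

**Claim A.1.** *Let $c$ be a boundary with $c_\ell=\dots=c_n$, and let $h$ be harmonic with $h_0=1$. Suppose that $h_k(c_k)\le0$ for $1\le k<\ell$ and*
$$
\sum_{k=\ell}^n B_n(k,c_\ell)h_k(c_\ell)\le0 .
$$
*Then $h_n(1)\le1-P(c)$.*

*Proof.* Let $y^c$ be the sequence (6) for $c$. Integrating (A.1) from $c_k$ shows inductively that $h_k\le y_k^c$ on $[c_k,\infty)$ for $k<\ell$. Also $y_k^c(c_\ell)=0$ for $k\ge\ell$. Apply (A.2) to both sequences at $t=c_\ell$. ∎

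**Claim A.2.** *If $(h_0,\dots,h_N)$ is harmonic, then so is $Sh$. Moreover, $(Sh)_0=h_0$ and $(Sh)_n(1)=h_N(1)$.*

*Proof.* The last identity is immediate from (7), and $S$ fixes constants. For $j\ge1$, substitution gives
$$
S\phi^{(j)}=\lambda^j\{\phi^{(j)}+\beta_j\phi^{(j-1)}\},\qquad \beta_j=1-\frac Nj(1-\lambda^{-j}). \tag{A.3}
$$
This sequence is harmonic. It vanishes at $k=0$ because $\beta_1=0$. ∎

From now on $y$ is the sequence (6) for $d$.

**Lemma A.1.** *If $z>0$ and $\Lambda_1(z)\le\dots\le\Lambda_k(z)$, then $y_k/(\Lambda_k-M_k)$ is nondecreasing on $(d_k,\infty)$.*

*Proof.* For $k=1$ the ratio is constant. For $k>1$, (A.1) gives
$$
\Lambda_k-M_k(t)=kt^{-k}\int_{d_k}^t s^{k-1}\{\Lambda_k-M_{k-1}(s)\}\,ds .
$$
The ratio of the integrand in (6) to this positive integrand is
$$
\frac{y_{k-1}}{\Lambda_{k-1}-M_{k-1}}\cdot\frac{\Lambda_{k-1}-M_{k-1}}{\Lambda_k-M_{k-1}} .
$$
Both factors are nonnegative. The first is nondecreasing by induction. The second is nondecreasing because $M_{k-1}$ decreases and $\Lambda_k\ge\Lambda_{k-1}$. Hence the ratio of the integrals is nondecreasing. ∎

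For fixed $k$ and $t$, define the polynomial
$$
\Pi(z)=(SM)_k(t)=(1-t)\Big(1+\frac z\tau\Big)^k-\frac{(n-k)t}{k+1}\Big(1+\frac z\tau\Big)^{k+1}+\frac{Nt}{k+1}\Big(1+\frac zt\Big)^{k+1}.
$$

**Proposition A.1.** *Suppose that $1\le k\le n$, that $d$ is regular at $k$ and that $\lambda d_k\le t\le d_{k+1}$. If*
$$
\Pi(z_k)\ge\Lambda_k(z_k), \tag{A.4}
$$
*then $(Sy)_k(t)\le0$.*

*Proof.* Take $z=z_k$, and let $a\ge0$ be the value at $t$ of the ratio in Lemma A.1. The sequence $h_j=y_j-a(\Lambda_k-M_j)$ is harmonic. By the lemma, $h_k\le0$ on $[d_k,t]$ and $h_k\ge0$ on $[t,\infty)$. By (3), $h_{k+1}(d_{k+1})=0$.

The function $H(s)=s^{k+1}h_{k+1}(s)$ has derivative $(k+1)s^kh_k(s)$. Since $d_k\le\tau<t\le d_{k+1}$, it follows that $H(t)\le0$ and $H(\tau)\ge H(t)$. Therefore
$$
(Sh)_k(t)=(1-t)h_k(\tau)+\frac{NH(t)-(n-k)\lambda^{k+1}H(\tau)}{(k+1)t^k}
\le\frac{N-(n-k)\lambda^{k+1}}{(k+1)t^k}\,H(t).
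$$
The right side is nonpositive, because $\lambda^{-k-1}=(1-1/N)^{k+1}\ge(n-k)/N$. Hence $(Sy)_k(t)\le a\{\Lambda_k(z_k)-\Pi(z_k)\}\le0$. ∎

**Claim A.3.** *Conditions (3), (4) and (5) imply (A.4) with $t=c_k$.*

*Proof.* Put $z=z_k$, $u=u_k$ and
$$
r=\frac z{\tau+z},\qquad \varepsilon=\frac\tau{d_k}-1\ge0,\qquad \kappa=1-\frac\tau{d_{k+1}} .
$$
Then (5) reads
$$
u\{(k+1)\kappa-1\}\ge(1-u)k\varepsilon . \tag{A.5}
$$
In particular, $\kappa\ge1/(k+1)$. By (3),
$$
Y:=(1-r)^k\Lambda_k(z)=(1+\varepsilon r)^k=\frac{(1-\kappa r)^{k+1}}{1-r}.
$$

Let $G(s)=(1-s)^{k+1}-1+(k+1)s$. Since $G(0)=G'(0)=0$ and $G''$ is nonincreasing on $(0,1)$, the ratio $G(s)/s^2$ is nonincreasing there. With $f=\{1-r/(k+1)\}^{k+1}/(1-r)$, we obtain
$$
(1-r)^k\Pi(z)=1+\frac{Nt\,G(r/N)}{(k+1)(1-r)}
\ge1+\frac{u\,G(r/(k+1))}{1-r}=1-u+uf\ge f^u .
$$
Now $\log(f/Y)\ge r\{(k+1)\kappa-1\}$ and $\log Y\le rk\varepsilon$. So (A.5) gives $f^u\ge Y$, which proves (A.4). ∎

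*Proof of Theorem 2.2.* Claim A.3 and Proposition A.1 give $(Sy)_k(c_k)\le0$ for $1\le k\le n$. By Claim A.2, and Claim A.1 with $\ell=n$,
$$
1-P(d)=(Sy)_n(1)\le1-P(c).\qquad ∎
$$

In the next three claims, $c_k=c_{n,k}$ and $d_k=c_{N,k}$.

**Claim A.4.** *For all three statistics, (4) holds, $d_k/k$ is strictly increasing, and $d$ is regular at every $k\le n$.*

*Proof.* For $t<x$, the function $D(x,t)$ increases in $x$ and decreases in $t$. Since $(k+1)/N\ge k/n$ and $N>n$, we have $c_k\le d_{k+1}$.

For fixed $a<k$, the three versions of $nD(k/n,a/n)$ are
$$
\frac{(k-a)^2}{2a(1-a/n)},\qquad k\log\frac ka+(n-k)\log\frac{n-k}{n-a},\qquad k\log\frac ka-k+a .
$$
Each is nonincreasing in real $n\ge k$. For the second, the derivative is $\log s+1-s\le0$, where $s=(n-k)/(n-a)$. Hence $Nd_k\le nc_k$, which completes (4).

For real $x\in(0,N]$, let $t=C(x)$ solve $ND(x/N,t)=\gamma$, and put $\mu=xC'(x)/C(x)$. The function
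$$
\psi(\theta)=\frac{\theta}{1-e^{-\theta}}=\frac\theta2+\frac\theta2\coth\frac\theta2
$$
is convex and increases from 1 to $\infty$ on $(0,\infty)$. We show below that $\mu>1$ on $(0,N)$, and that
$$
Z(x)=t(e^\theta-1),\qquad\text{where }\psi(\theta)=\mu,
$$
is nondecreasing.

These two facts suffice. The first makes $C(x)/x$ strictly increasing. Thus $\Lambda_{k+1}(z)-\Lambda_k(z)$ is negative for small $z>0$ and positive for large $z$, and it has a zero $z_k>0$. The derivative of $x\log\{1+z_k/C(x)\}$ has the sign of $z_k-Z(x)$. By Rolle's theorem it vanishes somewhere in $(k,k+1)$, so it is nonnegative on $(0,k]$. This gives (3).

For the Berk–Jones statistic, implicit differentiation gives $\mu=\psi(\theta)$ with $e^\theta=x(1-t)/\{t(N-x)\}>1$. Then
$$
1+Z=\frac{N(1-t)}{N-x},\qquad \frac{d}{dx}\log(1+Z)=\frac{1-\theta/(e^\theta-1)}{N-x}>0 .
$$
For the modified statistic, $\mu=\psi(\theta)$ with $e^\theta=x/(Nt)>1$. Then $Z=x/N-t$ and $NZ'=1-\theta/(e^\theta-1)>0$.

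For higher criticism, $x/N=t+\xi\{t(1-t)\}^{1/2}$ with $\xi=b/N^{1/2}$. Differentiation shows that $\eta=\mu-1$ satisfies
$$
1/\eta=2\xi^{-1}\{t(1-t)\}^{1/2}+1-2t .
$$
The right side is at least 1 because $x\le N$, so $1<\mu\le2$. After division by $t^{1/2}$ it is decreasing in $t$, so $d\log\eta/d\log t\ge-1/2$. Convexity of $\psi$ gives $\theta\psi'(\theta)\ge\eta$, whence
$$
0<\frac{d\log(e^\theta-1)}{d\log\eta}=\frac{\mu\eta}{\theta\psi'(\theta)}\le2 .
$$
Therefore $d\log Z/d\log t\ge0$. ∎

**Claim A.5.** *Condition (5) holds for higher criticism and for the modified Berk–Jones statistic.*

*Proof.* Put $u=u_k$ and
$$
g=\frac k{nc_k},\qquad g_0=\frac k{Nd_k},\qquad g_1=\frac{k+1}{Nd_{k+1}},\qquad \bar g=(1-u)g_0+ug_1 .
$$
By Claim A.4, $g_0>g_1$. For the modified Berk–Jones statistic $g=g_0$, so $g\ge\bar g$.

For higher criticism, $g$ is the larger root of
$$
q(x)=\frac{(x-1)^2}{b^2}-\frac xk+\frac1n .
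$$
The corresponding equations for $g_0$ and $g_1$ give
$$
q(g_0)=\frac1{nN},\qquad q(g_1)=\frac1{nN}-\frac{g_1}{k(k+1)} . \tag{A.6}
$$
Those equations can also be written as $b^2/(k+i)=g_i-2+(1+b^2/N)/g_i$ for $i=0,1$. Subtracting them yields $g_0-g_1\ge b^2/\{k(k+1)\}$.

Since $q$ is quadratic and $u=k(k+1)/(nNg)$,
$$
q(\bar g)=\frac1{nN}-\frac{ug_1}{k(k+1)}-\frac{u(1-u)(g_0-g_1)^2}{b^2}
\le\frac1{nN}-\frac{u\bar g}{k(k+1)}=\frac{1-\bar g/g}{nN}.
$$
If $\bar g>g$, the left side would be positive and the right side negative. Hence $\bar g\le g$. ∎

**Claim A.6.** *For the Berk–Jones statistic, (A.4) holds with $t=c_k$.*

*Proof.* We first show that $\Pi$ crosses each of $\Lambda_k$ and $\Lambda_{k+1}$ at most once. We then find a point at which it is at least as large as both.

By (A.3),
$$
\Pi(z)=\sum_{j=0}^{k+1}\binom{k+1}j\frac{e_j}{k+1}\Big(\frac z\tau\Big)^j,\qquad
e_j=k+1-(1-t)j-Nt(1-\lambda^{-j}).
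$$
The differences $\Delta_j=e_j-e_{j+1}=1-t+t\lambda^{-j}$ are positive and decrease strictly from $\Delta_0=1$. Thus $e_j\ge k+1-j$, and $e_j>0$ for all $j\le k+1$. Directly from the formulas, $e_j\le N\Delta_j$ and $\Delta_{j-1}-\Delta_j\le\Delta_{j-1}/N$. For $1\le j\le k$ it follows that
$$
e_{j-1}e_{j+1}-e_j^2=e_j(\Delta_{j-1}-\Delta_j)-\Delta_{j-1}\Delta_j\le0
$$
and
$$
e_{j-1}e_{j+1}\ge e_j^2-\Delta_j^2\ge e_j^2\{1-(k+1-j)^{-2}\}.
$$
So $e_j$ is log-concave on $0\le j\le k+1$, and $e_j/(k+1-j)$ is log-convex on $0\le j\le k$.

The ratios of the coefficients of $\Pi$ to those of $\Lambda_{k+1}$ are $e_j(d_{k+1}/\tau)^j/(k+1)$. They form a log-concave sequence that starts at 1. Hence the coefficients of $\Pi-\Lambda_{k+1}$ are nonnegative up to some index $j_1$ and negative afterward. This makes $z^{-j_1}(\Pi-\Lambda_{k+1})$ nonincreasing.

Similarly, the ratios to the coefficients of $\Lambda_k$ are $e_j(d_k/\tau)^j/(k+1-j)$ for $j\le k$. They are log-convex and start at 1, and $\Pi$ has an additional positive term of degree $k+1$. So $z^{-j_0}(\Pi-\Lambda_k)$ is nondecreasing for some $j_0$.

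Let $L(x)=(1+x/t)^k/(1+x)^n$. Integration by parts gives
$$
\Pi(z)=(1+z)^NL(z)+\int_z^{\lambda z}(1+x)^NL'(x)\,dx . \tag{A.7}
$$
Suppose $k<n$. Then $L$ increases up to $x^*=(k-nt)/(n-k)$, where it attains its maximum $\exp\{nD_{\rm BJ}(k/n,t)\}=e^\gamma$. The same maximization for $N$ points gives
$$
\Lambda_j(z)\le e^\gamma(1+z)^N\qquad\text{for all }j\le N,\ z>0 . \tag{A.8}
$$
Take $\zeta=x^*/\lambda$ in (A.7). Since $L'\ge0$ on $[\zeta,x^*]$,
$$
\Pi(\zeta)\ge(1+\zeta)^NL(x^*)\ge\max\{\Lambda_k(\zeta),\Lambda_{k+1}(\zeta)\}.
$$
Thus $\Pi\ge\Lambda_{k+1}$ on $(0,\zeta]$ and $\Pi\ge\Lambda_k$ on $[\zeta,\infty)$. As $\Lambda_k(z_k)=\Lambda_{k+1}(z_k)$, (A.4) follows wherever $z_k$ lies.

If $k=n$, the leading coefficients of $\Pi$ and $\Lambda_N$ are $t^{-n}$ and $d_N^{-N}$, and both equal $e^\gamma$. The log-concave sequence of ratios then equals 1 at both ends. Hence $\Pi\ge\Lambda_N$ on $(0,\infty)$, and (A.4) again follows. ∎

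*Proof of Theorem 2.1(i).* Claims A.3–A.6 and Proposition A.1 show that, for all three statistics,
$$
(Sy)_k(c_{n,k})\le0,\qquad 1\le k\le n. \tag{A.9}
$$
Claims A.1 and A.2 give (2) for consecutive sample sizes, which suffices. ∎

For part (ii), the terms beyond the truncation point are summed exactly.

**Claim A.7.** *If $\ell\le n$ and $d_j=t^*$ for all $j>\ell$, then*
$$
\sum_{k=\ell}^nB_n(k,t)(Sy)_k(t)=(1-t)B_n(\ell,t)\,y_\ell(\tau)-N\int_t^{t^*}B_n(\ell,s)\,y_\ell(s)\,ds . \tag{A.10}
$$

*Proof.* We have
$$
\frac{(n-k)t}{k+1}B_n(k,t)=(1-t)B_n(k+1,t),\qquad \frac{Nt}{k+1}B_n(k,t)=B_N(k+1,t).
$$
The terms evaluated at $\tau$ therefore telescope to the first term on the right of (A.10). The remainder is $\sum_{j>\ell}B_N(j,t)y_j(t)$, which vanishes at $t^*$. By (A.1), the derivative of its $j$th term is
$$
N\{B_n(j-1,t)y_{j-1}(t)-B_n(j,t)y_j(t)\}.
$$
These derivatives sum to $NB_n(\ell,t)y_\ell(t)$. ∎

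*Proof of Theorem 2.1(ii).* Fix $K\ge1$ and put $t^*=c_{2K+2,K+1}$. Let $c^0$ and $c^2$ be the truncated boundaries of $T_{2K}$ and $T_{2K+2}$. For $2K+1$ points, define
$$
c^1_k=c_{2K+1,k}\quad(k\le K),\qquad c_k^1=t^*\quad(k>K).
$$
By (4), $c^1$ is a boundary and lies on or above that of $T_{2K+1}$. It is therefore enough to prove that
$$
P(c^0)\le P(c^1)\le P(c^2).
$$

In each comparison we apply Claim A.1 to $Sy$. Because $(Sy)_k$ depends only on $d_1,\dots,d_{k+1}$, inequality (A.9) remains true for $k<\ell$. We need only show that (A.10) is nonpositive.

*The second inequality.* Take $n=2K+1$, $d=c^2$, $\ell=K+1$ and $t=t^*$. The integral in (A.10) vanishes. By Claim A.4, $d_K\le Kt^*/(K+1)\le\tau\le d_{K+1}$. Hence (6) gives $y_{K+1}(\tau)\le0$, as required.

*The first inequality.* Take $n=2K$, $d=c^1$, $\ell=K$ and $t=c_{2K,K}$. Since $nD(\frac12,t)=(n+2)D(\frac12,t^*)$, we have $t<t^*<\frac12$. Put $\varepsilon=\tau/d_K-1\ge0$. If $\varepsilon=0$, then $y_K(\tau)=0$ and we are done. This covers the modified Berk–Jones statistic.

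Suppose $\varepsilon>0$. Let $v(s)=4s(1-s)$ and
$$
I=\frac N{1-t}\int_t^{t^*}\{v(s)/v(t)\}^K\,ds,\qquad \rho=1-\lambda^{-K}.
$$
By their probabilistic meaning, $y_{K-1}$ and $y_K$ are nondecreasing on $[d_K,\infty)$. So it suffices to show that $Iy_K(t)\ge y_K(\tau)$.

By (6), $y_K(s)/\{1-(d_K/s)^K\}$ is a weighted average of $y_{K-1}$ over $[d_K,s]$, and is therefore nondecreasing. Using $1-(1+\varepsilon)^{-K}\le K\varepsilon$, we get
$$
\frac{y_K(t)}{y_K(\tau)}\ge\frac{1-(1-\rho)(1+\varepsilon)^{-K}}{1-(1+\varepsilon)^{-K}}\ge1-\rho+\frac\rho{K\varepsilon}.
$$
It remains to verify that
$$
I\,\{1-\rho+\rho/(K\varepsilon)\}\ge1 . \tag{A.11}
$$
The binomial expansion gives $\lambda^K\ge(13K-1)/(8K)$, so
$$
\rho\ge\frac{5K-1}{13K-1}\ge\frac13 . \tag{A.12}
$$
We also use $1-v(t)=(1-2t)^2$ and $0<v'\le4(1-2t)$ on $[t,t^*]$.

For higher criticism, $v(t)=n/(n+b^2)$ and $v(t^*)=(n+2)/(n+2+b^2)$. Thus $v(t^*)-v(t)\ge2v(t)\{1-v(t)\}/(n+2)$, and
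$$
I\ge\frac{N(t^*-t)}{1-t}\ge\frac{2N}{N+1}\,t(1-2t)\ge\frac32\,t(1-2t).
$$
In the notation of Claim A.5 with $k=K$, we have $g=1/(2t)$, $g_0=(1+\varepsilon)g$ and $q'(g)=2/\{n(1-2t)\}$. Convexity of $q$ and (A.6) give $\varepsilon\le t(1-2t)/N$. Hence $K\varepsilon\le t(1-2t)/2$, and (A.11) follows from $\rho\ge1/3$.

For the Berk–Jones statistic, $v(t)^K=v(t^*)^{K+1}=e^{-\gamma}$. Put $\omega=(1-2t)/\{2(1-t)\}<\frac12$. Changing variables to $v$ gives
$$
I\ge\frac N{1-t}\cdot\frac{1-v(t)}{4(1-2t)(K+1)}=\frac{N\omega}{N+1}.
$$
Here $x^*=1-2t$. Apply (A.8) with $j=K$ and $z=x^*/\lambda$, and substitute $e^\gamma=L(x^*)$. This yields
$$
(1+2\omega\varepsilon)^K\le\frac{(1-\omega/N)^N}{1-\omega}\le1+\frac{\omega^2}{2\lambda(1-\omega)} .
$$
Thus $K\varepsilon\le\omega/\{4\lambda(1-\omega)\}$. The left side of (A.11) is therefore at least
$$
\frac N{N+1}\{(1-\rho)\omega+4\lambda\rho(1-\omega)\}
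\ \ge\ \frac{2K+1}{2K+2}\Big\{\frac12+\frac{(3K+2)\rho}{2K}\Big\},
$$
since the expression in the first braces decreases in $\omega$. By (A.12), the last quantity is at least 1, because
$$
(5K-1)(3K+2)(2K+1)-K(13K-1)(2K+3)=2(K-1)(2K^2-2K+1)\ge0.\qquad ∎
$$

For Theorem 3.1, let $y$ now be the sequence (6) for $c$. Put $g_m=m/c_m$, which is nonincreasing in $m$. Define $Y_m(W)=y_m(m/W)$ for $0<W\le g_m$. Then $Y_m\ge0$ and $Y_m(g_m)=0$.

**Claim A.8.** *Each $Y_m$ is concave. For $m\ge2$, $0<W\le g_m$ and $0\le w\le W/m$,*
$$
Y_{m-1}(W-w)\ge Y_m(W)-wY_m'(W). \tag{A.13}
$$

*Proof.* The function $Y_1$ is linear. Suppose $Y_{m-1}$ is concave. Let $V$ have density $mv^{m-1}$ on $(0,1)$, and put $R=(m-1)/(mV)$ and $x_0=(m-1)/c_m$. By (6) and direct integration,
$$
Y_m(W)=E\{Y_{m-1}(WR);\,WR<x_0\},\qquad ER=1,\qquad E(WR\mid WR\ge x_0)=g_m .
$$

Let $\tilde Y$ agree with $Y_{m-1}$ on $(0,x_0]$ and continue along the straight line through $(g_m,0)$. Since $x_0<g_m\le g_{m-1}$, we have $Y_{m-1}(g_m)\ge0$. Thus $\tilde Y$ is concave, and $\tilde Y\le Y_{m-1}$ on $(0,g_m]$.

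The linear part has conditional mean zero, so $Y_m(W)=E\tilde Y(WR)$. Hence $Y_m$ is concave, and Jensen's inequality gives $Y_m\le Y_{m-1}$. This is (A.13) at $w=0$. At $w=W/m$, (A.13) is an equality by (A.1). Concavity of $Y_{m-1}$ gives the intermediate values. ∎

*Proof of Theorem 3.1.* Let $X_1,\dots,X_m$ be independent, with $X_i$ uniform on $(0,1/w_i)$, and suppose $W=\sum w_i\le g_m$. We show by induction on $m$ that they avoid $c$ with probability at least $Y_m(W)$. The cases $m=1$ and $W=g_m$ are immediate.

Otherwise put
$$
W(s)=\sum_i\max(w_i,1/s),\qquad H(s)=\prod_i\min(1,w_is).
$$
Then $H$ is the distribution function of $\max X_i$, and $H(s)\,dW(s)=-s^{-1}dH(s)$. Choose $s_0$ with $W(s_0)=g_m$. Since $W(s)\ge m/s$, we have $s_0\ge c_m$.

Condition on the maximum being $s>s_0$ and on its index. The other variables are then independent and uniform, with weights $\max(w_j,1/s)$. These weights sum to $W(s)-1/s\le g_{m-1}$. By induction, and (A.13) with $w=1/s$, the probability of avoiding $c$ is at least
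$$
\int_{s_0}^\infty Y_{m-1}\{W(s)-1/s\}\,dH(s)\ \ge\ \int_{s_0}^\infty d\big[H(s)\,Y_m\{W(s)\}\big]=Y_m(W).
$$
For $m=W=n$, the right side is $1-P(c)$. The assertion about the three statistics follows from Claim A.4. ∎

## References

Anderson, T. W. and Samuels, S. M. (1967). Some inequalities among binomial and Poisson probabilities. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 1–12.

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound $p$-values. arXiv:2507.21465.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47** 47–59.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

Denuit, M., Lefèvre, C. and Picard, P. (2003). Polynomial structures in order statistics distributions. *J. Statist. Plann. Inference* **113** 151–178.

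Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. *Biometrika* **93** 509–524.

Hochberg, Y. and Liberman, U. (1994). An extended Simes' test. *Statist. Probab. Lett.* **21** 101–105.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** 713–721.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

Li, C., Zhen, Z. and Deng, M.-Y. (2027). A sharp crossing inequality for ordered $p$-values and the boundary FDR of the support line. arXiv:2612.40193.

Li, J. and Siegmund, D. (2015). Higher criticism: $p$-values and criticism. *Ann. Statist.* **43** 1323–1350.

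Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34** 373–393.

Moscovich, A. (2020). Fast calculation of $p$-values for one-sided Kolmogorov–Smirnov type statistics. arXiv:2009.04954.

Noé, M. (1972). The calculation of distributions of two-sided Kolmogorov–Smirnov type statistics. *Ann. Math. Statist.* **43** 58–64.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Wellner, J. A. and Koltchinskii, V. (2003). A note on the asymptotic distribution of Berk–Jones type statistics under the null hypothesis. In *High Dimensional Probability III* 321–332. Birkhäuser, Basel.

Zhang, H., Jin, J. and Wu, Z. (2017). Distributions and statistical power of optimal signal-detection methods in finite cases. arXiv:1702.07082.
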